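# The Shape of the Huber Path in High-Dimensional Mean Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** With skewed and heteroscedastic errors, the Huber loss is minimized not at the mean regression vector $\beta^*$ but at a vector $\beta^*_\alpha$ that moves with the robustification parameter $\alpha$. Existing theory bounds the distance between the two. Which curves $\alpha\mapsto\beta^*_\alpha$ can actually occur? For errors with conditional $k$th moment at most $M$, we show that near the quadratic end they are the curves whose weighted total curvature, in every norm $N$, is at most $M\,\mathrm EN(x)$. The necessary and sufficient conditions agree up to a factor $1+o(1)$, and for Gaussian or independent covariates the dimension may be exponential in $1/\alpha$. This yields the set of possible approximation errors, their sharp behavior across scales, and the number of values of $\alpha$ needed to trace the path. For a univariate mean we describe the entire path exactly. For location–scale errors and centered covariates, the path returns to $\beta^*$ at the absolute loss, yet any asymmetric noise law can send it through arbitrarily prescribed nearby points on the way.

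## 1 Introduction

Regression data with many covariates often have errors that are heavy-tailed, skewed and heteroscedastic at once. To estimate the conditional mean from such data, Fan, Li and Wang (2014) proposed the RA-Lasso. It combines an $L_1$ penalty with the loss of Huber (1964), whose threshold $1/\alpha$ is allowed to diverge. Their analysis passes through the population minimizer $\beta^*_\alpha$ of this loss. They prove that $\|\beta^*_\alpha-\beta^*\|_2=O(\alpha^{k-1})$ when the errors have $k$ moments, and they assume that $\beta^*_\alpha$ stays in an $L_q$ ball for all small $\alpha$. We call the curve $\alpha\mapsto\beta^*_\alpha$ the *Huber path*.

When the errors are independent of the covariates, only the intercept moves along this path (Carroll and Welsh, 1988; Wang et al., 2021). The case of interest is therefore the heteroscedastic one, which motivated the RA-Lasso and is the setting of its journal version. Sun, Zhou and Fan (2020) extended the bound on the distance to $1<k<2$ and avoided the sparsity assumption by working at $\beta^*$. Minimax rates under these weak moments are given by Tajdini et al. (2026). Closest to our work, Hermann and Holzmann (2020) observed that $\beta^*$ and its robustified version can have very different supports. Zhou, Venkataramanan and Zou (2026) found that a variance index displaces the dense Huber estimator along the direction of that index. These works bound the displacement or compute it in particular models. To our knowledge, the set of all possible paths has not been studied.

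We determine this set near $\alpha=0$. Write $\tau=1/\alpha$, $\Delta(\tau)=\beta^*_\alpha-\beta^*$ and $\Sigma=\mathrm Exx^T$. The moment condition $\mathrm E(|\epsilon|^k\mid x)\le M$ turns out to constrain the *curvature* of the path:

$$\int \tau^k\,N\big(\Sigma\,d\Delta'(\tau)\big)\le M\,\mathrm EN(x)\qquad\text{for every norm }N\text{ on }\mathbb R^p.\tag{1.1}$$

Up to a factor $1+o(1)$ in $M$, every Huber path satisfies (1.1), and every curve that tends to zero and satisfies (1.1) is exactly a Huber path. The known rate $\alpha^{k-1}$ is what remains after projecting (1.1) on one direction and integrating twice.

The characterization shows that sparsity of $\beta^*$ places no restriction on the direction of the approximation error. It also shows that the rate $\alpha^{k-1}$ cannot be attained at many scales by one distribution. Two complementary results cover all values of $\alpha$, one for the univariate mean and one for location–scale errors. The second shows that an arbitrary set of irrelevant variables can enter the RA-Lasso at each point of a fixed tuning grid.

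Section 2 gives the characterization, and Section 3 applies it to the approximation error. Section 4 treats the univariate mean. Section 5 treats location–scale errors and the RA-Lasso. The proofs are collected in Section 6.

## 2 Huber path

Consider the model $y=x^T\beta^*+\epsilon$ with $x\in\mathbb R^p$, under the following conditions.

- **(C1)** $\mathrm E(\epsilon\mid x)=0$ and $\mathrm E(|\epsilon|^k\mid x)\le M$ almost surely, for some $k>1$.
- **(C2)** $\mathrm Exx^T=I_p$, and $\mathrm E\exp\{(x^Tu)^2/\kappa_0^2\}\le2$ for every unit vector $u$.

An intercept is allowed. The path is equivariant under linear changes of the covariates, so whitening gives the form (1.1) for a general $\Sigma$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$ and $\kappa_0$.

The Huber loss is $\ell_\alpha(u)=u^2$ for $|u|\le\tau$ and $\ell_\alpha(u)=2\tau|u|-\tau^2$ otherwise. The vector $\beta_\alpha^*$ minimizes $\mathrm E\ell_\alpha(y-x^T\beta)$. Put

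$$\eta_\tau(u)=(u-\tau)_+-(-u-\tau)_+,\qquad \psi_\tau(u)=u-\eta_\tau(u)=\ell_\alpha'(u)/2.$$

By convexity, $\beta^*+\Delta(\tau)$ is a minimizer if and only if

$$\Delta(\tau)=-\mathrm E\big[x\,\eta_\tau(\epsilon-x^T\Delta(\tau))\big].\tag{2.1}$$

Fix $\tau_0>0$. For a finite $\mathbb R^p$-valued measure $\mu$ on $(\tau_0,\infty)$ and a seminorm $N$, let $N(\mu)=\sup\sum_jN(\mu(B_j))$, the supremum being over finite Borel partitions. We write $|\mu|$ when $N$ is the Euclidean norm. Define

$$\mathcal T\mu(\tau)=\int(t-\tau)_+\,t^{-k}\mu(dt)\quad(\tau\ge\tau_0),\qquad \|\mu\|_*=\sup_N\frac{N(\mu)}{\mathrm EN(x)}.$$

The last supremum is the same over all norms and over all nonzero seminorms.

**Definition 1.** The *cost* of a curve $\Delta:[\tau_0,\infty)\to\mathbb R^p$ is $\|\mu\|_*$ if $\Delta=\mathcal T\mu$, and is infinite if no such $\mu$ exists.

The measure is unique, since $\mu(dt)=t^k\,d\Delta'(t)$. Thus (1.1) says that the cost is at most $M$. The precision of our result is governed by

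$$\zeta=M\tau_0^{-k},\qquad \Gamma=\sup_N\frac{\mathrm EN(g)}{\mathrm EN(x)},\qquad \delta=\zeta^{k-1}+\zeta\Big\{\Gamma+\sqrt{\log(2+p/\zeta)}\Big\},$$

where $g$ is standard normal in $\mathbb R^p$. We have $\Gamma=1$ for standard normal covariates and $\Gamma\le C\sqrt{\log(2p)}$ for independent centered covariates. In every case $\Gamma\le C\sqrt p$. These bounds are checked in Section 6.

Three lemmas lead to the main result. The first is a duality in the spirit of Strassen (1965). A *kernel* is a measure on $(\tau_0,\infty)$ that depends measurably on $x$.

**Lemma 1.** *Under (C2), $\|\mu\|_*\le a$ if and only if $\mu=\mathrm E[x\nu_x]$ for a signed kernel $\nu_x$ with total variation at most $a$ for every $x$.*

The Hessian of the expected loss changes along the path. The next lemma controls the effect of this change on the cost.

**Lemma 2.** *Assume (C2). Let $0\preceq A(t)\preceq aI_p$ be nonincreasing in $t$ in the semidefinite order. Then the measure $A\mu=A(t)\mu(dt)$ satisfies*

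$$\|A\mu\|_*\le Ca\big\{\Gamma+\sqrt{\log(2p)}\big\}\|\mu\|_*.$$

Given a curve $\Delta$, the loss at threshold $t$ is quadratic for errors between the endpoints $w_\pm(x,t)=x^T\Delta(t)\pm t$. Our main device is to label a large error by the time $t$ at which this interval reaches it. In these labels, equation (2.1) is nearly the linear relation of Lemma 1.

**Lemma 3.** *Assume (C2), $\tau_0=1$ and $\delta\le c$. Let $\Delta=\mathcal T\mu$ with $\|\mu\|_*\le2\zeta$. There is a Borel set $\Omega\subset\mathbb R^p$ with the following properties.*

*(a) For $x\in\Omega$, the functions $w_+(x,\cdot)$ and $-w_-(x,\cdot)$ are strictly increasing, and $|x^T\Delta(t)|\le C\delta t$ for $t\ge1$.*

*(b) Let $\nu_x^+,\nu_x^-$ be positive kernels with combined mass at most $a$. Let $Q_x$ place mass $t^{-k}\nu_x^\pm(dt)$ at $w_\pm(x,t)$. Then there is $\mu'$ with $\|\mu'\|_*\le C\delta a$ such that, for all $\tau\ge1$,*

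$$\mathrm E\Big[1_\Omega\,x\int\eta_\tau(w-x^T\Delta(\tau))\,Q_x(dw)\Big]=\mathcal T\big\{\mathrm E[x(\nu_x^+-\nu_x^-)]+\mu'\big\}(\tau).$$

*(c) If $\mathrm E(|\epsilon|^k\mid x)\le1$, there is $\mu''$ with $\|\mu''\|_*\le C\zeta^3$ such that, for all $\tau\ge1$,*

$$\mathrm E\big[1_{\Omega^c}\,x\,\eta_\tau(\epsilon-x^T\Delta(\tau))\big]=\mathcal T\mu''(\tau).$$

**Theorem 1.** *Assume (C2) and $\delta\le c$.*

*(a) Under (C1), $\beta^*_\alpha$ is unique for every $\alpha\le1/\tau_0$, and the curve $\Delta(\tau)=\beta^*_{1/\tau}-\beta^*$ has cost at most $(1+C\delta)M$.*

*(b) Let $\Delta$ be any curve with cost at most $(1-C\delta)M$. There is a conditional error distribution satisfying (C1) for which $\beta^*_{1/\tau}=\beta^*+\Delta(\tau)$ for all $\tau\ge\tau_0$.*

We make three comments.

1. For a fixed design, $\delta\to0$ as $\tau_0\to\infty$. Hence a curve agrees for small $\alpha$ with the Huber path of a model satisfying (C1) for some $M$ if and only if it has finite cost on some half-line. For Gaussian or independent centered covariates, $\delta\to0$ as soon as $M\alpha^k\sqrt{\log(2p)}\to0$, where $\alpha=1/\tau_0$. With $k=2$ and the usual tuning $\alpha\asymp\sqrt{(\log p)/n}$, this allows $\log p=o(n^{2/3})$. We do not know whether $\Gamma$ and $\log p$ can be removed from $\delta$.

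2. Theorem 1 of Fan, Li and Wang (2014) and Proposition 1 of Sun, Zhou and Fan (2020) bound a single point of the path. Theorem 1 controls all points jointly, at the level of second derivatives, and has a converse with the same leading constant.

3. The Euclidean norm and the one-dimensional projections do not suffice. Let $\mathbf e_j$ be the coordinate vectors and $D_t$ the unit mass at $t$, and take $\mu=\sum_{j\le p}\mathbf e_jD_{t_j}$ with distinct $t_j$. Those seminorms give ratios $N(\mu)/\mathrm EN(x)$ of order at most $\sqrt p$. The maximum norm gives about $p/\sqrt{2\log p}$ for normal covariates and $p$ for independent signs.

## 3 Sparsity and size of the approximation error

Throughout this section we assume (C2) and $\delta\le c$. Let $Z=\{\mathrm E[x\varphi(x)]:|\varphi|\le1\}$. This convex body has support function $\mathrm E|u^Tx|$. It lies between the Euclidean balls of radii $c$ and $1$, and for standard normal covariates it is the ball of radius $\sqrt{2/\pi}$.

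**Corollary 1.** *Let $\alpha=1/\tau_0$ and $c_k=(k-1)^{k-1}/k^k$. The set $\mathcal D_\alpha$ of values of $\beta^*_\alpha-\beta^*$ allowed by (C1) satisfies*

$$(1-C\delta)\,c_kM\alpha^{k-1}Z\subset\mathcal D_\alpha\subset(1+C\delta)\,c_kM\alpha^{k-1}Z.$$

In particular, the approximation error can be spread evenly over the zero coordinates of $\beta^*$. If there are at least $p/2$ of them, then for $q\in[0,1]$ one can have

$$\sum_j|\beta^*_{\alpha,j}|^q\ge c\,p^{1-q/2}(M\alpha^{k-1})^q.$$

Fan, Li and Wang (2014) verify their sparsity assumption for $q=1$ when $\alpha^{k-1}$ is at most of order $p^{-1/2}$. That restriction cannot be relaxed for any design satisfying (C2).

Next we fix the error distribution and vary the scale. For $j\ge1$ let

$$r_j=M^{-1}\max\big\{\tau^{k-1}\|\Delta(\tau)\|_2:\ 2^{j-1}\tau_0\le\tau\le2^j\tau_0\big\}.$$

The earlier bounds say that $r_j\le C$. We write $r_{(1)}\ge r_{(2)}\ge\cdots$ for the decreasing rearrangement.

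**Corollary 2.** *Under (C1), $r_j\to0$ and*

$$\sum_{j\ge1}\frac{r_{(j)}}{\sqrt{\log(j+1)}}\le C.$$

*Conversely, let $x$ be standard normal, and let $\rho_1,\dots,\rho_p\ge0$ satisfy $\sum_j\rho_{(j)}/\sqrt{\log(j+1)}\le c$. Then some model satisfying (C1) has $r_j\ge\rho_j$ for all $j\le p$.*

Although the path need not be sparse, a few of its points determine it accurately.

**Corollary 3.** *Let $0<h\le1/2$. Under (C1), on any interval $[\tau_0,\tau_1]$ the path has a piecewise linear interpolant in $\tau$ with Euclidean error at most $hM\tau_0^{1-k}$ and at most*

$$Ch^{-1/2}\{\log(1/h)\}^{1/4}$$

*pieces. For standard normal covariates with $p\ge1/h$, some model requires this order of pieces already on $[\tau_0,2\tau_0]$.*

## 4 Connection with estimation of the mean

When the only covariate is the constant $1$, the Huber path is the target $m(\tau)$ of the RA-mean estimator, defined by $\mathrm E\psi_\tau(y-m(\tau))=0$. It runs from the median to the mean. Here the characterization holds for all $\tau$ and has no error term.

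**Theorem 2.** *A function $m:(0,\infty)\to\mathbb R$ is the Huber path of a distribution with a unique median and a finite $k$th moment if and only if*

$$m(\tau)=m_0+\int_0^\tau\tanh\rho(t)\,dt$$

*for some $m_0\in\mathbb R$ and some right-continuous $\rho$ with $\rho(\infty)=0$ and $\int_a^\infty t^k|d\rho(t)|<\infty$ for every $a>0$.*

So the speed of the path is below one, and the only other constraint is on the variation of $\operatorname{artanh}m'$. In particular, the path can leave the interval between the median and the mean and return to it infinitely often.

## 5 Location–scale errors and the RA-Lasso

The errors constructed in Theorem 1(b) change shape with $x$. We now show that much of the same freedom is present in the familiar model $\epsilon=\sigma(x)\xi$, where $\sigma>0$ and $\xi$ is independent of $x$ with a given law. We assume:

- **(C3)** The vector $x$ has a density and mean zero. Moreover $\mathrm E\xi=0$, $P(\xi=0)=0$, and both $P(0<\xi<t)$ and $P(-t<\xi<0)$ are positive for every $t>0$.

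This covers the design and all five noise laws in the simulations of Fan, Li and Wang (2014).

**Theorem 3.** *Assume (C2), (C3) and $\mathrm E\sigma(x)<\infty$.*

*(a) The unique minimizer of $\mathrm E|y-x^T\beta|$ is $\beta^*$, and any choice of $\beta^*_\alpha$ tends to $\beta^*$ as $\alpha\to\infty$.*

*(b) If $\xi$ is symmetric, then $\beta^*_\alpha=\beta^*$ for all $\alpha$.*

*(c) Suppose $\xi$ is not symmetric, and let $\alpha_1,\dots,\alpha_m>0$ be distinct. There are $r>0$ and a finite set $\mathcal V\subset(0,\infty)$, depending only on the law of $\xi$, the $\alpha_l$ and $\kappa_0$, with the following property. For any $d_1,\dots,d_m\in\mathbb R^p$ with $\|d_l\|_2\le r$, some scale function $\sigma:\mathbb R^p\to\mathcal V$ gives*

$$\beta^*_{\alpha_l}=\beta^*+d_l,\qquad l=1,\dots,m.$$

If (C1) also holds, part (a) makes the path a closed loop: the approximation error vanishes at both ends. Skewness and heteroscedasticity then bias the Huber loss but not least absolute deviation regression. This relies on centered covariates and the absence of a fitted intercept, as in Boscovich's estimator, which Koenker and Bassett (1985) studied for independent errors.

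Finally, for an i.i.d. sample consider the RA-Lasso

$$\hat\beta_\alpha\in\arg\min_\beta\ \frac1n\sum_{i=1}^n\ell_\alpha(y_i-x_i^T\beta)+\lambda_n\|\beta\|_1.$$

**Theorem 4.** *Let $x$ be standard normal, let $\xi$ be asymmetric and satisfy (C3), and fix distinct $\alpha_1,\dots,\alpha_m>0$. Suppose that $\beta^*$ is $s$-sparse with $s\ge1$, that $p\ge n\to\infty$, and that $s\log p=o(n)$. There are constants $r,\kappa_\lambda>0$ such that the following hold with $\lambda_n=\kappa_\lambda\sqrt{(\log p)/n}$.*

*(a) For any $s$-sparse $d_1,\dots,d_m$ with $\|d_l\|_2\le r$, some bounded scale function gives, for every $l$,*

$$\|\hat\beta_{\alpha_l}-\beta^*-d_l\|_2=O_P\big(\sqrt{s(\log p)/n}\big).$$

*(b) Some bounded scale function gives, for every $l$,*

$$\|\beta^*_{\alpha_l}-\beta^*\|_2=r\qquad\text{and}\qquad\|\hat\beta_{\alpha_l}-\beta^*\|_2=O_P\big(\sqrt{s(\log p)/n}\big).$$

By part (a), the variables wrongly selected at one value of $\alpha$ need bear no relation to those selected at another. In part (b) the approximation error is dense and the penalty removes it. The RA-Lasso is then consistent for $\beta^*$ and inconsistent for $\beta^*_\alpha$. So the sparsity assumption on the path cannot be dropped from a bound on $\|\hat\beta_\alpha-\beta^*_\alpha\|_2$, and the usual split into approximation and estimation errors can lose the entire rate.

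## 6 Proofs

We first record some consequences of (C2). Since $\mathrm E(x^Tu)^4\le2\kappa_0^4\|u\|_2^4$, Hölder's inequality gives $\mathrm E|x^Tu|\ge c_0\|u\|_2$ with $c_0=1/(\sqrt2\kappa_0^2)$. Every seminorm is a supremum of functions $|u^T\cdot|$. Therefore its Euclidean Lipschitz constant $L_N$ satisfies the first bound below, and the second follows:

$$L_N\le\mathrm EN(x)/c_0,\qquad p^{-1/2}|\mu|\le\|\mu\|_*\le|\mu|/c_0.\tag{6.1}$$

In particular $\Gamma\le\sqrt p/c_0$. Now let $x$ have independent centered coordinates, and let $\omega$ be a vector of independent signs. Contraction and symmetrization (Ledoux and Talagrand, 1991, Theorem 4.4 and Lemmas 4.5 and 6.3) give

$$\mathrm EN(g)\le\mathrm E\|g\|_\infty\,\mathrm EN(\omega),\qquad c_0\mathrm EN(\omega)\le\mathrm EN(\omega_1x_1,\dots,\omega_px_p)\le2\mathrm EN(x).$$

Hence $\Gamma\le C\sqrt{\log(2p)}$ in this case.

Dividing $y$ by $\tau_0$ divides both $M$ and the cost by $\tau_0^k$. In proving the results of Sections 2 and 3 we therefore take $\tau_0=1$ and $M=\zeta$. If $\Delta=\mathcal T\mu$, its right derivative is $v(t)=-\int_{(t,\infty)}u^{-k}\mu(du)$. The one-dimensional seminorms give

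$$\|\Delta(t)\|_2\le\|\mu\|_*,\qquad\|v(t)\|_2\le\|\mu\|_*\qquad(t\ge1).\tag{6.2}$$

**Proof of Lemma 1.** If $\mu=\mathrm E[x\nu_x]$, then for any partition

$$\sum_jN(\mu(B_j))\le\mathrm E\Big[N(x)\sum_j|\nu_x(B_j)|\Big]\le a\,\mathrm EN(x).$$

Conversely, suppose $\|\mu\|_*\le a$, and let $K$ be the compact interval $[1,\infty]$. For continuous $\phi:K\to\mathbb R^p$, the seminorm $N(z)=\sup_t|z^T\phi(t)|$ gives

$$\Big|\int\phi^Td\mu\Big|\le N(\mu)\le a\,\mathrm E\sup_t|x^T\phi(t)|.$$

Thus $x^T\phi\mapsto\int\phi^Td\mu$ is a linear functional of norm at most $a$ on a subspace of $L_1(P_x;C(K))$. Extend it by the Hahn–Banach theorem. Since $C(K)$ is separable, every functional of norm at most $a$ on this space has the form $f\mapsto\mathrm E\int f(x,t)\nu_x(dt)$, for a signed kernel on $K$ with total variation at most $a$ (Ionescu Tulcea and Ionescu Tulcea, 1969, Chapter VII). Then $\mu=\mathrm E[x\nu_x]$, and we restrict $\nu_x$ to $(1,\infty)$. ∎

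**Proof of Lemma 2.** Take $a=1$. Partition $(1,\infty)$ into at most $p^2+1$ sets, on each of which $\operatorname{tr}A(t)$ varies by at most $1/p$. Choose one value $A_l$ from each set. On the $l$th set, $A(t)-A_l$ is positive or negative semidefinite, so its operator norm is at most $1/p$. Given $N$, put $N'(z)=\max_lN(A_lz)$. By (6.1),

$$N(A\mu)\le N'(\mu)+L_N|\mu|/p\le\{\mathrm EN'(x)+L_N\}\|\mu\|_*.$$

The majorizing measure theorem (Talagrand, 1987) implies that a vector satisfying the sub-Gaussian bound in (C2) has $\mathrm EN'(x)\le C\,\mathrm EN'(g)$ for every seminorm $N'$.

If $g'$ is an independent copy of $g$, then $A_lg+(I-A_l^2)^{1/2}g'$ is standard normal. Jensen's inequality gives $\mathrm EN(A_lg)\le\mathrm EN(g)$. Each $N(A_l\,\cdot)$ is $L_N$-Lipschitz, so Gaussian concentration yields

$$\mathrm EN'(g)\le\mathrm EN(g)+L_N\sqrt{2\log(p^2+1)}.$$

The definition of $\Gamma$ and (6.1) finish the proof. ∎

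**Proof of Lemma 3.** For a large constant $C_1$, put $\theta=C_1\zeta\sqrt{\log(2+p/\zeta)}$. Then $\theta\le C_1\delta\le1/2$ when $c$ is small. Define

$$\Omega=\Big\{x:\ |x^T\Delta(1)|\le\theta,\ \ \sup_{t\ge1}|x^Tv(t)|\le\theta\Big\}.$$

Part (a) follows by integration.

By (6.1), the curve $v$ has length at most $|\mu|\le2\zeta\sqrt p$. Its range therefore contains a $(\zeta/\sqrt p)$-net $\{v_l\}$ with at most $2p+1$ points, and

$$\sup_t|x^Tv(t)|\le\max_l|x^Tv_l|+\zeta\|x\|_2/\sqrt p.$$

Jensen's inequality gives $\mathrm E\exp\{\|x\|_2^2/(p\kappa_0^2)\}\le2$. By this bound and (6.2), each of the variables $|x^T\Delta(1)|$, $|x^Tv_l|$ and $\zeta\|x\|_2/\sqrt p$ exceeds $\theta/2$ with probability at most $2\exp\{-\theta^2/(16\kappa_0^2\zeta^2)\}$. For $C_1$ large, a union bound gives

$$P(\Omega^c)\le(\zeta/p)^6.\tag{6.3}$$

For (b), let $x\in\Omega$ and $w=w_\pm(x,t)$. By (a), $\eta_\tau(w-x^T\Delta(\tau))$ equals $w_\pm(x,t)-w_\pm(x,\tau)$ for $\tau<t$, and equals zero for $\tau\ge t$. For $\tau<t$, the definition of $\mathcal T$ gives

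$$\Delta(t)-\Delta(\tau)=v(t)(t-\tau)-\int_{(1,t]}(u-\tau)_+u^{-k}\mu(du).$$

Hence, for all $\tau\ge1$,

$$\eta_\tau(w-x^T\Delta(\tau))=\{\pm1+x^Tv(t)\}(t-\tau)_+-\int_{(1,t]}(u-\tau)_+u^{-k}\,x^T\mu(du).$$

Integrate against $Q_x$, multiply by $1_\Omega x$ and take expectations. Fubini's theorem gives the identity in (b) with

$$\mu'=-\mathrm E[1_{\Omega^c}\,x(\nu_x^+-\nu_x^-)]+\mathrm E[1_\Omega\,x\,(x^Tv)(\nu_x^++\nu_x^-)]-A\mu,$$

where

$$A(u)=\mathrm E\Big[1_\Omega\,xx^T\int_{[u,\infty)}t^{-k}(\nu_x^++\nu_x^-)(dt)\Big].$$

We bound the three terms of $\mu'$ in $\|\cdot\|_*$. The first is at most $Ca\zeta^3$, by (6.1), (6.3) and the Cauchy–Schwarz inequality. The second is at most $\theta a$, by Lemma 1. The third is at most $C\delta a$ by Lemma 2, since $A$ is nonincreasing and $0\preceq A\preceq aI_p$.

For (c), fix $x$, $\epsilon$ and a sign $S$, and consider

$$f(\tau)=\{S\epsilon-Sx^T\Delta(\tau)-\tau\}_+.$$

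Put $J=\|x\|_2|\mu|\le\sqrt p\,\|x\|_2$. The Jordan decomposition of $-Sx^T\mu$ gives $-Sx^T\Delta=f_1-f_2$, where each $f_i$ is convex, has slopes in $[-J,0]$, and satisfies $0\le f_i(\tau)\le J\tau^{1-k}$. Then

$$f(\tau)=\max\{f_1(\tau)+S\epsilon,\ f_2(\tau)+\tau\}-\{f_2(\tau)+\tau\}.$$

This is a difference of two convex functions with slopes in $[-J,1]$. So $f'$ has total variation at most $2(1+J)$. Also $f$ vanishes beyond $R=\max\{1,2|\epsilon|,(2J)^{1/k}\}$. Thus $f=\mathcal T(t^kdf')$, and the measure $t^kdf'$ has total variation at most $2R^k(1+J)$.

Subtract the functions for the two signs, multiply by $1_{\Omega^c}x$ and take expectations. This gives the representation in (c) with

$$|\mu''|\le C\,\mathrm E\big[1_{\Omega^c}\|x\|_2(1+J)^2\big]\le Cp^{5/2}P(\Omega^c)^{1/2}\le C\zeta^3.$$

Now apply (6.1). ∎

**Proof of Theorem 1.** *(a)* Put $\Phi_\tau(d)=-\mathrm E[x\,\eta_\tau(\epsilon-x^Td)]$. We first show that $\Phi_\tau$ has Lipschitz constant at most $1/2$ on the ball $\|d\|_2\le3\zeta$, for every $\tau\ge1$.

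For $d,d'$ in this ball, the difference $\eta_\tau(\epsilon-x^Td)-\eta_\tau(\epsilon-x^Td')$ is at most $|x^T(d-d')|$ in absolute value. It vanishes unless one of $|\epsilon|$, $|x^Td|$ and $|x^Td'|$ exceeds $1/2$. The first event has conditional probability at most $2^k\zeta$, and each of the others has probability at most $36\zeta^2$. Testing against a unit vector and using Hölder's inequality, we get

$$\|\Phi_\tau(d)-\Phi_\tau(d')\|_2\le C\zeta\|d-d'\|_2\le\tfrac12\|d-d'\|_2.\tag{6.4}$$

Now set $\Delta_0=0$ and $\Delta_{j+1}(\tau)=\Phi_\tau(\Delta_j(\tau))$. Suppose $\Delta_j$ has cost at most $2\zeta$, and apply Lemma 3 to it. For $x\in\Omega$, an error in $[w_-(x,1),w_+(x,1)]$ contributes nothing to $\Delta_{j+1}$. Every other error equals $w_\pm(x,t)$ for a unique sign and a unique $t>1$, and then $|\epsilon|\ge(1-C\delta)t$. By (C1), this part of the conditional law has the form $Q_x$ in Lemma 3(b), with $a\le(1-C\delta)^{-k}\zeta$. We take $\nu_x^\pm=0$ outside $\Omega$.

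Lemma 1 and Lemma 3(b,c) now show that $\Delta_{j+1}$ has cost at most $(1+C\delta)\zeta\le2\zeta$. By induction, this bound holds for every $j$, with the same constant.

By (6.2) and (6.4), $\Delta_j(\tau)$ converges to a solution $\Delta(\tau)$ of (2.1) with norm at most $2\zeta$. There is no other solution in the ball of radius $3\zeta$. The set of minimizers is convex, so the minimizer is unique.

Write $\Delta_j=\mathcal T\mu_j$. By (6.1), a subsequence of $\mu_j$ converges weakly on $[1,\infty]$ to a measure $\mu$. The function $t\mapsto(t-\tau)_+t^{-k}$ is continuous on $[1,\infty]$ and vanishes at both ends. Hence $\Delta=\mathcal T\mu$ after restricting $\mu$ to $(1,\infty)$. Each $N(\cdot)$ is lower semicontinuous under weak convergence, so $\|\mu\|_*\le(1+C\delta)\zeta$.

*(b)* Let $\Delta=\mathcal T\mu$ with $\|\mu\|_*\le(1-C_2\delta)\zeta$, where $C_2$ will be large. Take $\Omega$ from Lemma 3. Set $\epsilon=0$ for $x\notin\Omega$, and let $\mu''$ be the resulting measure in Lemma 3(c). To satisfy (2.1), the errors on $\Omega$ must contribute $\mathcal T\mu_0$ to $\mathrm E[x\,\eta_\tau(\epsilon-x^T\Delta(\tau))]$, where $\mu_0=-\mu-\mu''$.

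For the fixed curve $\Delta$, this contribution is linear in the error law. We can therefore build the law by successive corrections. Given $\mu_j$, represent it by Lemma 1 with $a_j=\|\mu_j\|_*$. Let $Q_{x,j}$ be the measure in Lemma 3(b) formed from the positive and negative parts of that kernel. It contributes $\mathcal T(\mu_j-\mu_{j+1})$, where $\|\mu_{j+1}\|_*\le C\delta a_j$. Consequently, for $C_2$ large,

$$a:=\sum_{j\ge0}a_j\le\frac{\|\mu\|_*+C\zeta^3}{1-C\delta}\le(1-C_2\delta/2)\zeta.$$

The measure $Q_x=\sum_jQ_{x,j}$ has mass at most $a\le1/2$, first absolute moment at most $2a$, and $k$th absolute moment at most $(1+C\delta)a$. By dominated convergence and telescoping, it contributes exactly $\mathcal T\mu_0$.

Put the remaining probability at the single point that makes the conditional mean zero. This point has absolute value at most $4\zeta$. It therefore lies in $[w_-(x,1),w_+(x,1)]$ and contributes nothing. Since $\zeta^{k-1}\le\delta$, a large enough $C_2$ gives

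$$\mathrm E(|\epsilon|^k\mid x)\le(1+C\delta)a+(4\zeta)^k\le\zeta.$$

Thus (C1) holds and $\Delta$ solves (2.1). By part (a), it is the Huber path. ∎

**Proof of Corollary 1.** The function $(t-1)_+t^{-k}$ has maximum $c_k$, attained at $t^*=k/(k-1)$. Theorem 1(a) with $N(z)=|u^Tz|$ gives

$$u^T\Delta(1)\le(1+C\delta)c_kM\,\mathrm E|u^Tx|$$

for all $u$, which is the outer inclusion. For the inner inclusion, apply Lemma 1 and Theorem 1(b) to the kernel $\nu_x=(1-C\delta)M\varphi(x)D_{t^*}$. ∎

**Proof of Corollary 2.** Take any distinct indices $j_1,\dots,j_m$. Let $\tau_i$ attain the maximum in $r_{j_i}$, and let $u_i$ be a unit vector in the direction of $\Delta(\tau_i)$. Define

$$N(z)=\max_{i\le m}\frac{|u_i^Tz|}{\sqrt{\log(i+1)}}.$$

Since $P(N(x)>t)\le2\sum_i(i+1)^{-t^2/\kappa_0^2}$, we have $\mathrm EN(x)\le C$. The $\tau_i$ come from distinct dyadic intervals, so $\sum_i\tau_i^{k-1}(t-\tau_i)_+t^{-k}\le C$ for all $t$. Theorem 1(a) gives

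$$M\sum_{i\le m}\frac{r_{j_i}}{\sqrt{\log(i+1)}}\le\sum_{i\le m}\tau_i^{k-1}N(\Delta(\tau_i))\le CN(\mu)\le CM.$$

The indices were arbitrary, so the first two assertions follow.

Now let $x$ be standard normal. Take a set $I$ of $m$ coordinates and any points $t_j>1$. Let $j(x)$ maximize $|x_j|$ over $I$, and put $\nu_x=\operatorname{sign}(x_{j(x)})D_{t_{j(x)}}$. By symmetry,

$$\mathrm E[x\nu_x]=\frac{\mathrm E\max_{j\in I}|x_j|}{m}\sum_{j\in I}\mathbf e_jD_{t_j}.$$

Lemma 1 therefore gives

$$\Big\|\sum_{j\in I}\mathbf e_jD_{t_j}\Big\|_*\le\frac{Cm}{\sqrt{\log(m+1)}}\le C\sum_{i\le m}\frac1{\sqrt{\log(i+1)}}.\tag{6.5}$$

Take $\mu=2^kM\sum_j\rho_j\mathbf e_jD_{2^j}$. Write $\rho=\sum_m(\rho_{(m)}-\rho_{(m+1)})1_{I_m}$, where $I_m$ indexes the $m$ largest entries and $\rho_{(p+1)}=0$. By (6.5),

$$\|\mu\|_*\le CM\sum_j\frac{\rho_{(j)}}{\sqrt{\log(j+1)}}\le M/2.$$

Theorem 1(b) realizes the curve $\mathcal T\mu$. At $\tau=2^{j-1}$ its $j$th coordinate is $M\rho_j\tau^{1-k}$, so $r_j\ge\rho_j$. ∎

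**Proof of Corollary 3.** Let $t_0=1$. Define $t_i$ as the largest $t\le\tau_1$ for which the chord over $[t_{i-1},t]$ has error at most $hM$. If $t_i<\tau_1$, then by continuity the error equals $hM$ in some unit direction $u_i$. Put $I_i=(t_{i-1},t_i)$. The remainder formula for linear interpolation gives

$$hM\le\int_{I_i}(t-t_{i-1})t^{-k}\,|u_i^T\mu|(dt)\le|u_i^T\mu|(I_i)\int_{I_i}t^{-k}dt.$$

Suppose $t_m<\tau_1$, and let $N(z)=\max_{i\le m}|u_i^Tz|$. Take square roots, sum over $i$, and apply the Cauchy–Schwarz inequality and Theorem 1(a):

$$m^2hM\le N(\mu)/(k-1)\le CM\sqrt{\log(m+1)}.$$

This proves the upper bound.

For the lower bound, divide $[1,2]$ into $m\le p$ equal cells with midpoints $t_j$. By (6.5) and Theorem 1(b), the measure $\mu=a\sum_{j\le m}\mathbf e_jD_{t_j}$ gives a Huber path when $a=cM\sqrt{\log(m+1)}/m$. A piecewise linear curve with at most $m$ pieces is affine on some cell, say the $j$th. The slope of the $j$th coordinate of the path jumps by at least $2^{-k}a$ at $t_j$, so the error on that cell is at least $2^{-k}a/(8m)$. This exceeds $hM$ when $m$ is the integer part of a small enough multiple of $h^{-1/2}\{\log(1/h)\}^{1/4}$. If that integer part is zero, there is nothing to prove. ∎

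**Proof of Theorem 2.** Let $U(a)=\mathrm E|y-a|$. Since $2\psi_\tau(u)=|u+\tau|-|u-\tau|$, the path is defined by

$$U(m(\tau)+\tau)=U(m(\tau)-\tau).\tag{6.6}$$

This description of the Huber functional as a midpoint is known; see Taggart (2022).

Suppose the median $m_0$ is unique. Then $U$ is strictly monotone on each side of $m_0$, and (6.6) has a unique solution. The points $R=m+\tau$ and $L=m-\tau$ are the endpoints of a sublevel set of $U$, and they move strictly outward as $\tau$ grows. Put

$$A(\tau)=1-2P(y<L(\tau)),\qquad B(\tau)=1-2P(y>R(\tau)).\tag{6.7}$$

These are the outward slopes of $U$ at $L$ and $R$. They are positive, right-continuous and nondecreasing, and they tend to one.

As functions of the level of $U$, the endpoints $R$ and $-L$ are locally bi-Lipschitz, with right derivatives $1/B$ and $1/A$. Since $2m=R+L$ and $2\tau=R-L$,

$$m'=\frac{A-B}{A+B}=\tanh\rho,\qquad\rho=\tfrac12\log(A/B).$$

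In particular $m'\to0$, so $R\sim\tau$ and $L\sim-\tau$. It follows that $\mathrm E|y|^k<\infty$ if and only if $\int_1^\infty\tau^k(dA+dB)<\infty$. On $(a,\infty)$ we have $2|d\rho|\le dA/A(a)+dB/B(a)$. This proves necessity.

Conversely, given $\rho$, let $\pi^+$ and $\pi^-$ be the positive and negative parts of $d\rho$. Set

$$A(\tau)=\exp\{-2\pi^+(\tau,\infty)\},\qquad B(\tau)=\exp\{-2\pi^-(\tau,\infty)\}.$$

Then $\rho=\frac12\log(A/B)$. Since $|m'|<1$ and $m'\to0$, the points $R=m+\tau$ and $L=m-\tau$ move strictly from $m_0$ to $\pm\infty$. Hence (6.7) defines a distribution, with any remaining mass placed at $m_0$. Its median is unique because $A,B>0$. Its $k$th moment is finite because $dA+dB\le2|d\rho|$. Finally, $U(R)-U(L)$ vanishes at $\tau=0$ and has derivative $B(1+m')-A(1-m')=0$ almost everywhere. So (6.6) holds. ∎

**Proof of Theorem 3.** *(a)* For $\epsilon\ne0$,

$$|\epsilon-a|-|\epsilon|=-a\operatorname{sign}(\epsilon)+2\int_0^a\{1(\epsilon\le t)-1(\epsilon\le0)\}\,dt.$$

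Take $a=x^Td$. The first term has mean zero, because $\operatorname{sign}(\epsilon)=\operatorname{sign}(\xi)$ is independent of $x$ and $\mathrm Ex=0$. By (C3), the second term has positive mean when $d\ne0$. So $\beta^*$ is the unique minimizer of the convex function $\mathrm E|y-x^T\beta|$. The function $\alpha\ell_\alpha(u)/2$ is uniformly within $1/(2\alpha)$ of $|u|$, so the minimizers converge.

*(b)* By symmetry, $\beta^*$ is a minimizer. Here and in (c) we use the following criterion: a minimizer $\beta$ is unique if $P(|y-x^T\beta|<\tau)>0$. Indeed, for $d\ne0$ we have $x^Td\ne0$ almost surely. On the stated event the loss is then strictly convex near $\beta$ in the direction $d$, so its expectation cannot be constant on a segment starting at $\beta$. Condition (C3) verifies the criterion at $\beta^*$.

*(c)* Let $b(t)=\mathrm E\psi_t(\xi)$. Its derivative is $P(\xi>t)-P(\xi<-t)$ almost everywhere, so asymmetry implies $b\not\equiv0$. With $\tau_l=1/\alpha_l$, define for $\sigma>0$

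$$\mathbf b(\sigma)=\big(\mathrm E\psi_{\tau_l}(\sigma\xi)\big)_{l\le m}=\big(\sigma b(\tau_l/\sigma)\big)_{l\le m}.$$

We claim that these vectors span $\mathbb R^m$. Since $|b(t)|\le\min(t,\mathrm E|\xi|)$, the function $f(u)=e^{-u/2}b(e^u)$ is integrable and nonzero. A relation $\sum_la_l\mathbf b_l(\sigma)\equiv0$ gives $\sum_la_l\tau_l^{1/2}f(u+\log\tau_l)\equiv0$. Taking Fourier transforms, we find that $\sum_la_l\tau_l^{1/2+iz}$ vanishes for all $z$ in an interval. The $\tau_l$ are distinct, so every $a_l$ is zero. This proves the claim.

Because $\mathbf b(\sigma)\to0$ as $\sigma\to0$, the affine hull of these vectors is also $\mathbb R^m$. Choose a set $\mathcal V$ of $m+1$ scales whose vectors are affinely independent. Their convex hull contains a cube $\bar{\mathbf b}+[-\gamma,\gamma]^m$ with $\gamma>0$. Put $r=\min\{\gamma c_0,\ \min_l\tau_l/15\}$.

For the given $d_l$, consider

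$$\mathcal S=\Big\{\big(\mathrm E[x\,\psi_{\tau_l}(\sigma(x)\xi-x^Td_l)]\big)_{l\le m}:\ \sigma:\mathbb R^p\to\mathcal V\text{ measurable}\Big\}\subset\mathbb R^{mp}.$$

For a nonatomic measure $P$ and finitely many integrable vector functions $f_j$, the set of sums $\sum_j\int_{B_j}f_j\,dP$ over measurable partitions is compact and convex (Dvoretzky, Wald and Wolfowitz, 1951). So $\mathcal S$ is compact and convex. Since $\psi_\tau$ is 1-Lipschitz, the support function of $\mathcal S$ at $(u_1,\dots,u_m)$ is at least

$$\mathrm E\max_{\sigma\in\mathcal V}\sum_l\mathbf b_l(\sigma)\,x^Tu_l-r\sum_l\|u_l\|_2\ \ge\ \sum_l\big\{\bar{\mathbf b}_l\,\mathrm Ex^Tu_l+\gamma\,\mathrm E|x^Tu_l|-r\|u_l\|_2\big\}\ \ge\ 0.$$

Therefore $0\in\mathcal S$. For the corresponding scale function, $\beta^*+d_l$ is a minimizer at $\alpha_l$ for every $l$. The independent events $|x^Td_l|<\tau_l/2$ and $|\xi|<\tau_l/(2\max\mathcal V)$ have positive probability, so these minimizers are unique. ∎

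**Proof of Theorem 4.** Take $r$ and $\mathcal V$ from the preceding proof. Constants may now depend on the law of $\xi$ and on the $\alpha_l$. Fix $\alpha=\alpha_l$ and a scale function with values in $\mathcal V$. Let $F$ and $F_n$ be the population and empirical losses. We claim that if $\bar\beta$ is $2s$-sparse, $\|\bar\beta-\beta^*\|_2\le r$ and $\|\nabla F(\bar\beta)\|_\infty\le\lambda_n/2$, then for large $n$

$$P\big(\|\hat\beta_\alpha-\bar\beta\|_2\le C_3\lambda_n\sqrt s\big)\ge1-2/p.\tag{6.8}$$

The proof is the standard localization argument for convex Lipschitz losses (van de Geer, 2008).

Let $\|d\|_2\le\tau/15$. The loss is quadratic between $\bar\beta$ and $\bar\beta+d$ whenever $|\xi|\max\mathcal V$, $|x^T(\bar\beta-\beta^*)|$ and $|x^Td|$ are all at most $\tau/3$. By the Cauchy–Schwarz and Chebyshev inequalities, the last two restrictions remove at most half of $\mathrm E(x^Td)^2$. Hence

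$$F(\bar\beta+d)-F(\bar\beta)\ge\nabla F(\bar\beta)^Td+\kappa\|d\|_2^2,\qquad\kappa=\tfrac12P\big(|\xi|\max\mathcal V\le\tau/3\big)>0.$$

Let $R=C_3\lambda_n\sqrt s$, which tends to zero, and put $\mathcal K=\{d:\|d\|_2\le R,\ \|d\|_1\le R^2/\lambda_n\}$. Define

$$W=\sup_{d\in\mathcal K}\big|(F_n-F)(\bar\beta+d)-(F_n-F)(\bar\beta)\big|.$$

The loss is $2\tau$-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $a>0$,

$$\mathrm Ee^{aW}\le\mathrm E\exp\big\{8a\tau R^2\|g\|_\infty/(\lambda_n\sqrt n)\big\}\le2p\exp\big\{32a^2\tau^2R^4/(n\lambda_n^2)\big\}.$$

So $W\le16\tau R^2/\kappa_\lambda$ with probability at least $1-2/p$. On this event, for $d$ on the boundary of $\mathcal K$, the penalized objective at $\bar\beta+d$ exceeds its value at $\bar\beta$ by at least

$$\kappa\|d\|_2^2+\tfrac12\lambda_n\|d\|_1-2\lambda_n\sqrt{2s}\,R-W\ \ge\ \big(\kappa-3/C_3-16\tau/\kappa_\lambda\big)R^2.$$

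This is positive when $C_3$ and $\kappa_\lambda$ are large. Convexity then forces $\hat\beta_\alpha-\bar\beta\in\mathcal K$, which proves (6.8).

For (a), take the scale function from Theorem 3(c), and apply (6.8) at $\bar\beta=\beta^*+d_l$, where the gradient vanishes.

For (b), apply Theorem 3(c) in dimension one with every $d_l=r$, and call the resulting scale function $\sigma_0$. In dimension $p$, set $u=p^{-1/2}(1,\dots,1)^T$ and $\sigma(x)=\sigma_0(u^Tx)$. The component of $x$ orthogonal to $u$ is centered and independent of $(u^Tx,\xi)$. Hence $\nabla F(\beta^*+ru)=0$, and $\beta^*_{\alpha_l}=\beta^*+ru$ by the uniqueness criterion above. For the same reason, $\nabla F(\beta^*)$ is a multiple of $u$, and its Euclidean norm is at most $2\tau$. Since $p\ge n$, for large $n$ we have

$$\|\nabla F(\beta^*)\|_\infty\le2\tau/\sqrt p\le\lambda_n/2.$$

Now apply (6.8) at $\bar\beta=\beta^*$. ∎

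## References

Carroll, R. J. and Welsh, A. H. (1988). A note on asymmetry and robustness in linear regression. *Amer. Statist.* 42, 285–287.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* 1, 59–74.

Fan, J., Li, Q. and Wang, Y. (2014). Robust estimation of high-dimensional mean regression. arXiv:1410.2150. Journal version: *J. R. Stat. Soc. B* 79 (2017), 247–265.

Hermann, P. and Holzmann, H. (2020). Support estimation in high-dimensional heteroscedastic mean regression. arXiv preprint.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Ionescu Tulcea, A. and Ionescu Tulcea, C. (1969). *Topics in the Theory of Lifting*. Springer.

Koenker, R. and Bassett, G. (1985). On Boscovich's estimator. *Ann. Statist.* 13, 1625–1628.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

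Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115, 254–265.

Taggart, R. J. (2022). Point forecasting and forecast evaluation with generalized Huber loss. *Electron. J. Stat.* 16, 201–231.

Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* 159, 99–149.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* 36, 614–645.

Wang, L., Zheng, C., Zhou, W. and Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. *Statist. Sinica* 31, 2153–2177.

Zhou, J., Venkataramanan, R. and Zou, H. (2026). Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. arXiv:2610.20798.
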